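\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{thm}{Theorem}
\newcommand{\ind}{\mathbf{1}}

\title{On the Nile Problem: A Short Proof of the\\ Kagan--Malinovsky Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their study of Fisher's Nile problem, Kagan and Malinovsky showed that, under
two moment conditions, a statistic is not a UMVUE if it determines the minimal
sufficient statistic together with an ancillary, but not alone. We prove this
theorem in full generality in two short paragraphs. Conditioning the ancillary
on the estimator, instead of the estimator on the ancillary, removes the
approximation argument. An explicit formula replaces the auxiliary sufficiency
lemma, and completeness is not used.

In the Nile problem itself, the first two steps of the induction and the
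Cauchy--Schwarz inequality show that every UMVUE is constant, with none of the
conditions of the theorem. Two examples show that for general families the
induction cannot be stopped early and the condition on density of polynomials
cannot be omitted.
\end{abstract}

\tableofcontents

\section{Introduction}

Fisher \cite{F36} asked how to share out the land of a village on the Nile so
that each household receives a prescribed fraction of the harvest at every
height of the flood. The statistical model now associated with this question
(Fisher \cite{F73}) has density
\begin{equation}\label{eq:nile}
e^{-\theta x-y/\theta},\qquad x>0,\ y>0,
\end{equation}
where $\theta>0$ is unknown. The minimal sufficient statistic of a sample from
\eqref{eq:nile} is two-dimensional, and the product of its components is
ancillary. It is therefore incomplete, and the Lehmann--Scheff\'e theorem does
not tell whether there are nonconstant uniformly minimum variance unbiased
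estimators (UMVUEs).

Unbiased estimation in the presence of an ancillary was studied by Rao
\cite{R52b} and by Nayak and Sinha \cite{NS}. Kagan and Malinovsky \cite{KM}
found a statistical method that applies to any family with an ancillary
statistic. Their main theorem excludes as a UMVUE every statistic satisfying
four conditions, recalled in Section~\ref{sec:main}. For \eqref{eq:nile} this is
a partial answer. As they explain, the full answer, that only constants are
UMVUEs, follows from the analytical theory of Kagan and Palamodov \cite{KP} for
exponential families with polynomial constraints.

The purpose of this note is to give a simpler proof of the main theorem of
\cite{KM} (Theorem~\ref{th:1} below). The proof in \cite{KM} is the only earlier
one we know. We keep its plan of going from independence to sufficiency, and its
use of a multiplication argument of Rao \cite{R52a}. Each stage, however, is
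reduced to one formula, and the only tools are elementary properties of
conditional expectation and Fubini's theorem. The same first step gives the full
answer for \eqref{eq:nile} without the analytical theory (Theorem~\ref{th:2}).
Section~\ref{sec:limits} shows why no such unconditional result holds in
general.

\section{Sufficiency, Ancillarity and Zero-Mean Statistics}

Consider a family $\{P_\theta,\ \theta\in\Theta\}$, not necessarily dominated,
on a measurable space $(\mathcal X,\mathcal A)$. A statistic $T$ is
\emph{sufficient} if, for each $A\in\mathcal A$, one function of $T$ is a version
of $P_\theta(A\mid T)$ for all $\theta$. It is \emph{minimal sufficient} if also
$\sigma(T)\subset\sigma(S)$ for every sufficient $S$. As usual in this subject,
$\sigma$-algebras are compared modulo sets that are null under every $P_\theta$.
A statistic $W$, with values in any measurable space, is \emph{ancillary} if it
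has the same law $\nu$ for all $\theta$.

\medskip\noindent
{\bf Example 1}.\\
For a sample $(X_1,Y_1),\ldots,(X_n,Y_n)$ from \eqref{eq:nile}, put
$S_1=\sum X_i$ and $S_2=\sum Y_i$. Then $T=(S_1,S_2)$ is minimal sufficient and
$W=S_1S_2=(\theta S_1)(S_2/\theta)$ is ancillary.

\medskip\noindent
{\bf Example 2}.\\
For $n\ge2$ observations from $N(\theta,c^2\theta^2)$, with $\theta>0$ unknown
and $c>0$ known, the sample mean and standard deviation form a minimal
sufficient pair. Their ratio is scale invariant, hence ancillary.

\medskip
Estimators are assumed to have finite second moments under every $P_\theta$. An
estimator $g$ is a UMVUE if no estimator with the same mean function has smaller
variance at any $\theta$. Call $V$ \emph{zero-mean} if $E_\theta V=0$ for all
$\theta$. For a zero-mean estimator $V$ and real $t$,
\[
\operatorname{Var}_\theta(g+tV)
=\operatorname{Var}_\theta g+2tE_\theta(gV)+t^2E_\theta V^2 .
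\]
This is smallest at $t=0$ exactly when $E_\theta(gV)=0$, which gives the textbook
criterion (Lehmann and Casella \cite{LC}, p.~85):
\begin{equation}\label{eq:crit}
g\text{ is a UMVUE}\iff
gV\text{ is zero-mean for every zero-mean estimator }V.
\end{equation}
The idea of applying \eqref{eq:crit} again to $gV$ is due to Rao \cite{R52a}.
Bahadur \cite{B57} developed it for bounded UMVUEs.

\section{Short Proof and the Original Nile Problem}\label{sec:main}

Let $T$ be minimal sufficient, let $W=W(T)$ be ancillary with law $\nu$, and let
$g=g(T)$ be real valued with law $Q_\theta$. The conditions of Kagan and
Malinovsky \cite{KM} are as follows.

\medskip\noindent
Condition 1.\quad $E_\theta|g|^k<\infty$ for all $k\ge1$ and all $\theta$.

\smallskip\noindent
Condition 2.\quad For each $\theta$, the polynomials are dense in
$L^2(Q_\theta)$.

\smallskip\noindent
Condition 3a.\quad $\sigma(g)\ne\sigma(T)$.

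\smallskip\noindent
Condition 3b.\quad $\sigma(g,W)=\sigma(T)$.

\begin{thm}[Kagan and Malinovsky]\label{th:1}
Under Conditions 1, 2, 3a and 3b, $g$ is not a UMVUE.
\end{thm}

\begin{proof}
Assume that it is. For a measurable set $B$, the statistic
$U=\ind_{\{W\in B\}}-\nu(B)$ is bounded and zero-mean. By Condition~1 every
$g^kU$ has finite second moments, so \eqref{eq:crit} and induction give
\begin{equation}\label{eq:orth}
E_\theta(g^kU)=0,\qquad k=0,1,2,\ldots,\quad\theta\in\Theta .
\end{equation}
Thus $E_\theta(U\mid g)$ is a bounded function of $g$ orthogonal to all powers of
$g$. By Condition~2 it is zero. Hence $P_\theta(W\in B\mid g)=\nu(B)$ for every
$B$, that is, $(g,W)$ has law $Q_\theta\otimes\nu$.

Let $A\in\mathcal A$. By sufficiency of $T$ and Condition~3b,
$P_\theta(A\mid T)=f(g,W)$ for a measurable $f$, $0\le f\le1$, that does not
depend on $\theta$. Fubini's theorem for $Q_\theta\otimes\nu$ gives
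\begin{equation}\label{eq:suff}
P_\theta(A\mid g)=E_\theta\bigl(f(g,W)\mid g\bigr)=\int f(g,w)\,\nu(dw).
\end{equation}
The right side is free of $\theta$, so $g$ is sufficient. Since $T$ is minimal,
this contradicts Condition~3a.
\end{proof}

The theorem applies in particular to Example~2, where it is Theorem~2 of
\cite{KM}.

For comparison, the proof in \cite{KM} conditions on $W$. It shows that each
$E_\theta(g^k\mid W)$ is constant, approximates an arbitrary function of $g$ by
polynomials, and passes to the limit in both the ordinary and the conditional
expectations. When one conditions on $g$, there is a single function orthogonal
to a dense set, and nothing to estimate. Next, \cite{KM} invokes a lemma of Kagan
\cite{K66}, Barra \cite{Ba} and Bondesson \cite{Bo}, that an independent
complement of an ancillary $\sigma$-algebra is sufficient, and proves it in an
appendix by extension from finite unions of rectangles. Here the standard
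formula \eqref{eq:suff} exhibits the conditional probability directly. Finally,
the step in \cite{KM} concerning completeness of $g$, and the optimality of
functions of $g$ on which it rests, are not needed.

The short proof also yields two refinements.

First, it identifies a better estimator. Optimality of $g$ was used only to
obtain \eqref{eq:orth}, so under the four conditions \eqref{eq:orth} fails for
some $B$. Let $k\ge1$ be the least exponent for which it fails, say at
$\theta_0$. Then $V=g^{k-1}U$ is zero-mean, and
\begin{equation}\label{eq:better}
g-c\,g^{k-1}\bigl(\ind_{\{W\in B\}}-\nu(B)\bigr),
\qquad c=E_{\theta_0}(gV)/E_{\theta_0}V^2,
\end{equation}
has the same mean function as $g$ and strictly smaller variance at $\theta_0$.

Second, Condition~2 was used only to exclude a nonzero \emph{bounded} function
$h$ orthogonal to the polynomials. If $Q_\theta$ is determined by its moments,
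this is immediate: for small $t\neq0$, the measure $(1+th)\,dQ_\theta$ would be a
second law with the same moments. (This perturbation is classical; see Stieltjes
\cite{St}.) So the density theorem from the moment problem (Akhiezer \cite{A},
Corollary~2.3.3), through which \cite{KM} treats this case, can also be dispensed
with.

\medskip
We now return to Example~1. The cases $k=1,2$ of \eqref{eq:orth} need no moments
of $g$ beyond the second. They say that conditioning on an ancillary event
changes neither the mean nor the variance of a UMVUE. This fact was used against
equivariant estimators in \cite{KM}, and against conditional UMVUEs by Mandel
\cite{M}. Fisher \cite{F73} observed that in the Nile problem the ancillary
governs the information in the sample. We use the fact that, given a very small
value of $W$, two parameter values can hardly be distinguished.

\begin{thm}\label{th:2}
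For a sample of any size $n\ge1$ from \eqref{eq:nile}, every UMVUE is almost
surely constant.
\end{thm}

\begin{proof}
The sample has density $p_\theta=e^{-\theta S_1-S_2/\theta}$ on
$(0,\infty)^{2n}$, and all integrals below are Lebesgue integrals on this set.
Let $W=S_1S_2$ and $F(\varepsilon)=P_\theta(W\le\varepsilon)$. A direct
calculation, given in the Appendix, shows that
\begin{equation}\label{eq:F}
F(\varepsilon)\sim\frac{\varepsilon^n\log(1/\varepsilon)}{n\,\Gamma(n)^2},
\qquad\varepsilon\downarrow0 .
\end{equation}

Let $g$ be a UMVUE and $U=\ind_{\{W\le\varepsilon\}}-F(\varepsilon)$. Applying
\eqref{eq:crit} to $U$ and then to $gU$ shows that $g$ has the same first two
moments under $p_\theta$ and under the conditional density
$q_\theta=p_\theta\ind_{\{W\le\varepsilon\}}/F(\varepsilon)$. For $\theta,\tau>0$
the Cauchy--Schwarz inequality therefore gives
\begin{align}
(E_\theta g-E_\tau g)^2
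&=\Bigl(\int g\,(\sqrt{q_\theta}+\sqrt{q_\tau})
(\sqrt{q_\theta}-\sqrt{q_\tau})\Bigr)^2\notag\\
&\le4\,(E_\theta g^2+E_\tau g^2)\Bigl(1-\int\sqrt{q_\theta q_\tau}\Bigr).
\label{eq:hell}
\end{align}
Now $\sqrt{p_\theta p_\tau}=e^{-\alpha S_1-\beta S_2}$ with
$\alpha=(\theta+\tau)/2$ and $\beta=(\theta^{-1}+\tau^{-1})/2$. Taking
$\alpha x_i$ and $\beta y_i$ as new variables and using \eqref{eq:F}, we get
\[
\int\sqrt{q_\theta q_\tau}
=\frac{F(\alpha\beta\varepsilon)}{(\alpha\beta)^nF(\varepsilon)}
\longrightarrow1,\qquad\varepsilon\downarrow0 .
\]
By \eqref{eq:hell}, $E_\theta g$ does not depend on $\theta$. This constant is an
unbiased estimator of itself with variance zero, so $g$ also has variance zero.
\end{proof}

Inequality \eqref{eq:hell} is the familiar Hellinger bound on a difference of
means (cf.\ Ibragimov and Has'minskii \cite{IH}, Chapter~I). As noted in the
Introduction, the conclusion of Theorem~\ref{th:2} was known by the analytical
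method. What the proof adds is that the statistical method reaches it too.

\section{Some Limits of the Statistical Method}\label{sec:limits}

Theorem~\ref{th:2} might suggest that the higher powers of $g$, or Condition~2,
could be removed from the general argument. The next two examples rule this out.
In both, $W$ is a random sign, and minimality is checked by the criterion of
Bahadur \cite{B54}, Section~6: for mutually absolutely continuous laws, the
likelihood ratios generate a minimal sufficient $\sigma$-algebra.

\medskip\noindent
{\bf Example 3}.\\
Fix $k\ge1$ and observe $T=(Z,W)\in\{0,\ldots,k\}\times\{-1,1\}$. Under
$P_\theta$, $0<\theta<1$, let $Z$ be binomial $(k,\theta)$ and let $W$ be an
independent fair sign. Add one more law,
\[
P_*(z,w)=2^{-k-1}\binom kz\Bigl(1+\tfrac12(-1)^zw\Bigr).
\]
The sign is fair under $P_*$ too, so it is ancillary. The likelihood ratios with
respect to $P_{1/2}$ determine $Z$ and $(-1)^ZW$. Hence $T$ is minimal
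sufficient, and $g=Z$ satisfies all four conditions.

Every real statistic has the form $a(Z)+Wq(Z)$, with $q$ a polynomial of degree
at most $k$. By completeness of the binomial family, its mean vanishes for all
$\theta\in(0,1)$ if and only if $a=0$. Its mean under $P_*$ is then
\[
2^{-k-1}\sum_{z=0}^k(-1)^z\binom kz q(z).
\]
This is a nonzero multiple of the $k$th difference of $q$, so it vanishes if and
only if $\deg q<k$. The unbiased competitors of $Z$ are therefore the statistics
$Z+Wq(Z)$ with $\deg q\le k-1$. If $\deg q\le k-2$, then $ZWq(Z)$ is also
zero-mean, and adding $Wq(Z)$ cannot reduce the variance. So every improvement on
$g$ involves the power $g^{k-1}$, as \eqref{eq:better} does, and $k$ may be
arbitrarily large.

\medskip\noindent
{\bf Example 4}.\\
This example adapts the laws with equal moments found by Stieltjes \cite{St}.
Let $\varphi$ be the standard normal density, and observe
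$T=(Y,W)\in\mathbb R\times\{-1,1\}$ with density
\[
\tfrac12\,\varphi(y-m)\,(1+aw\sin2\pi y),
\qquad m\in\mathbb Z,\quad a\in\{0,\tfrac12\}.
\]
Since $\sin2\pi y$ is odd about each integer, $W$ is a fair sign for all $(m,a)$.
The likelihood ratios determine $Y$ and $W\sin2\pi Y$, hence $T$ almost surely.
So $T$ is minimal sufficient, and $g=e^Y$ satisfies Conditions 1, 3a and 3b.
However, $e^y\varphi(y-m)=e^{m+1/2}\varphi(y-m-1)$, so every zero-mean estimator
$V$ satisfies
\[
E_{m,a}(gV)=e^{m+1/2}E_{m+1,a}V=0 .
\]
By \eqref{eq:crit}, $g$ is a UMVUE. Thus Theorem~\ref{th:1} is false without
Condition~2. The case $a=\frac12$ also shows that a UMVUE with all moments finite
need not be independent of an ancillary statistic.

\appendix
\section{Proof of (\ref{eq:F})}

Take $\theta=1$. Then $S_1$ and $S_2$ are independent with density
$x^{n-1}e^{-x}/\Gamma(n)$, so their product has density
$w^{n-1}J(w)/\Gamma(n)^2$, where
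\[
J(w)=\int_0^\infty e^{-x-w/x}\,\frac{dx}x
=2\int_{\sqrt w}^\infty e^{-x-w/x}\,\frac{dx}x
\]
by the symmetry $x\mapsto w/x$. Let $w<1$. The range $x>1$ contributes at most
$1$ to the last integral. For $\sqrt w\le x\le1$ we have
$0\le1-e^{-x-w/x}\le x+w/x\le2x$, so the contribution of this range differs from
$\int_{\sqrt w}^1dx/x=\frac12\log(1/w)$ by at most $2$. Hence
$J(w)=\log(1/w)+O(1)$, and integration over $0<w\le\varepsilon$ gives
\eqref{eq:F}.\qed

\end{document}
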